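# A Sharp Rank Threshold for Restricted Boltzmann Machines on Weakly Magnetized Low Dimensional Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data of intrinsic dimension $d$ suggest training a restricted Boltzmann machine with a weight matrix of rank $d$. We ask what a larger rank can gain when the log-density of $N$ spins is a fixed Lipschitz function of $d$ delocalized magnetizations, measured at the scale $N^{-1/2}$ of their fluctuations. The number of hidden units and the size of the weights are unrestricted. As $N\to\infty$, no rank $o(N)$ improves on the best likelihood at rank $d$, while rank $N/2$ makes the error vanish. For analytic densities and non-degenerate modes this threshold is sharp: unless the error already vanishes at rank $d$, it stays bounded away from zero at rank $\alpha N$ for every $\alpha<1/2$. An explicit mixture of three product distributions therefore needs rank $(1/2-o(1))N$ for vanishing error, although two components need a single hidden unit.

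---

The restricted Boltzmann machine (RBM) is one of the few generative models whose parameters can be read in physical terms, with the leading singular vectors of its weight matrix acting as order parameters. It couples visible spins $s\in\{\pm1\}^N$ to hidden spins $\sigma\in\{\pm1\}^{N_h}$ through
$$q(s,\sigma)\propto\exp\big(s\cdot W\sigma-\eta\cdot s-\theta\cdot\sigma\big).\tag{1}$$
Training maximizes the log-likelihood. Equivalently, it minimizes the divergence $D_{\rm KL}(p\Vert q)$ between the data distribution $p$ and the visible marginal $q$.

Decelle and Furtlehner [1] considered data organized along $d$ modes. They set the other singular values of $W$ to zero and obtained a convex "Coulomb" relaxation of the training problem, leaving the transverse modes aside. Their construction has since been used to pretrain machines on real data [2]. It leaves open how much the truncation loses, and how many transverse modes must be restored to recover the loss.

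Work on the expressive power of the RBM mostly counts hidden units. Exponentially many give universal approximation [3,4], and polynomially many suffice for distributions that depend only on the total magnetization [5]. A mixture of $k$ product distributions with disjoint supports needs at most $k-1$ [6]. For $N=3$, two hidden units approximate every mixture of three products [7]. In the other direction, a mixture may need exponentially many components to reproduce an RBM [8]. The lower bounds for large RBMs that we know of rest on parameter counting [9], on restrictions on the weights [5,10], or on complexity assumptions [10]. They do not apply to a machine of prescribed rank with unlimited hidden units.

Here we prove lower bounds on the rank that need no assumption on the hidden layer or the weights, and we match them with a construction. Complete proofs are in the appendices.

***Data at the scale of fluctuations.*** — Fix $d$ and $K$. For each $N$, the $d$ orthonormal modes are described by vectors $u_1,\dots,u_N\in\mathbb R^d$ with
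$$\sum_i u_iu_i^T=I,\qquad |u_i|\le K/\sqrt N .$$
Put $x(s)=\sum_i s_iu_i$, which is $\sqrt N$ times the magnetization $\mathbf m$ of [1]. Let $g$ be the standard Gaussian density on $\mathbb R^d$. Let $F$ be a Lipschitz function on $\mathbb R^d$, independent of $N$ and normalized so that $f=e^F$ satisfies $\int fg=1$. The data distribution is
$$p_N(s)=2^{-N}f(x(s))/Z_N ,\tag{2}$$
and $Z_N\to1$. These assumptions hold throughout.

We call the modes *spread* if for every $\beta>0$ there is $\beta'>0$ such that, for large $N$, every set $S$ of at least $\beta N$ sites has $\sum_{i\in S}u_iu_i^T\succeq\beta'I$. Examples are $u_i=N^{-1/2}$ for $d=1$, and $u_i=\sqrt{2/N}\,(\cos\frac{2\pi i}N,\sin\frac{2\pi i}N)$ for $d=2$.

The best error at rank $r$ is
$$\Delta_N(r)=\inf\{D_{\rm KL}(p_N\Vert q):\ \operatorname{rank}W\le r\}.$$
The infimum is over all $N_h$, weights and biases. The singular vectors of $W$ need not be related to the modes.

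A machine confined to the modes has $q\propto e^{V(x)}$, with $V$ in the class
$$\mathcal C=\Big\{a_0+a\cdot x+\sum_{j=1}^{n}\log\cosh(w_j\cdot x-\theta_j):\ n\ge0\Big\}.$$
With $k(a,v)=a\log(a/v)-a+v\ge0$, define
$$D(F)=\inf_{V\in\mathcal C}\int k(f,e^V)\,g .\tag{3}$$
Optimizing over $a_0$ shows that this is the infimum of the divergence between $fg$ and densities proportional to $e^Vg$. It is a $d$-dimensional problem in which $N$ does not appear.

***Rank plateau and rank threshold.*** — A sublinear number of transverse modes gains nothing.

**Theorem 1.** *If $d\le r_N=o(N)$, then $\Delta_N(r_N)\to D(F)$.*

The error disappears at half the full rank.

**Theorem 2.** *(a) If $\liminf r_N/N\ge1/2$, then $\Delta_N(r_N)\to0$.*

*(b) Suppose that the modes are spread, $F$ is real-analytic and $D(F)>0$. For every $\alpha<1/2$ there is $\varepsilon>0$ such that, for all large $N$, every RBM of rank at most $\alpha N$ is at total variation distance at least $\varepsilon$ from $p_N$.*

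By Pinsker's inequality, under the assumptions of (b),
$$\Delta_N(r_N)\to0\quad\Longleftrightarrow\quad\liminf r_N/N\ge\tfrac12 .$$
Since $\operatorname{rank}W\le N_h$, part (b) also bounds the number of hidden units. The construction for (a) uses exponentially many, but with unrestricted rank this bound is tight up to a factor of two.

**Theorem 3.** *For every $\varepsilon>0$ there is $C=C(F,\varepsilon)$ such that, for all large $N$, some RBM with at most $N+C$ hidden units is within total variation distance $\varepsilon$ of $p_N$.*

***Balanced flips and effective machine.*** — The value $1/2$ comes from Cover's perceptron capacity [11]. Above it, for generic $W$, almost every configuration is mapped by $W^T$ to a vertex of the projected cube. A hidden unit can then adjust its probability separately.

Below it, a typical configuration admits flip rates $c_i(s)\in[0,1]$, with $\sum_ic_i$ of order $N$, under which $W^Ts$ has no drift. We choose these rates so that they vary little with $s$ (Appendix A). The fields $b=W\sigma-\eta$ must then be weak on the sites that are allowed to flip (Appendix B).

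A small bias $t\in\mathbb R^d$ in the flips moves $x$ by $Mt$, where $M=\sum_ic_iu_iu_i^T$. It multiplies the weight of each typical hidden configuration by $e^{t\cdot y}$, where
$$y(s,\sigma)=\sum_i c_i(s)\,b_i(\sigma)\,u_i\tag{4}$$
(Appendices C and D). Given $s$, the hidden spins are independent and $y$ is affine in them. So $y$ is a *Bernoulli sum*, by which we mean a constant plus finitely many independent two-valued random vectors. The log-Laplace transform of a Bernoulli sum belongs to $\mathcal C$. Along these motions the machine therefore behaves like one of rank $d$, and the lower bounds follow (Appendices E and F). The constructions are in Appendix G.

***Study cases.*** — Let $\rho$ be a finitely supported probability measure on $\mathbb R^d$, and let $f(x)\propto\int e^{y\cdot x}\rho(dy)$. Then $p_N$ is a mixture of product distributions, with fields $u_i\cdot y$ for $y$ in the support of $\rho$.

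**Corollary 4.** *Suppose that the modes are spread. If $\rho$ is the law of a Bernoulli sum, then $p_N$ is exactly an RBM of rank at most $d$. Otherwise $D(F)>0$, so Theorem 2(b) applies.*

*If the support of $\rho$ consists of three non-collinear points, the conclusion of Theorem 2(b) also holds for real-valued hidden variables with arbitrary independent priors.*

The last statement covers Gaussian and rectified linear hidden units.

For $d=1$, take $u_i=N^{-1/2}$ and
$$p_N(s)\propto1+2\cosh\Big(N^{-1/2}\sum_is_i\Big).\tag{5}$$
This mixes three laws of independent identically distributed spins, and $\rho$ is uniform on $\{-1,0,1\}$. If $\rho$ were the law of a Bernoulli sum, $1+z+z^2$ would have real roots. So the rank threshold for (5) is $N/2$. Removing any one component leaves an RBM with one hidden unit.

Here $F$ is convex, so it is an affine function plus a positive superposition of the features $|x-z|$, and the Coulomb relaxation fits it arbitrarily well. In [1], converting a Coulomb machine with many weak features into an RBM was seen to lose likelihood. For the data (5), no conversion of rank at most $\alpha N$, with $\alpha<1/2$, can avoid a loss.

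***Discussion.*** — For data of the form (2), truncating to the intrinsic modes is asymptotically optimal among all machines of sublinear rank. Under the assumptions of Theorem 2(b), removing the remaining error takes about $N/2$ modes, almost all unrelated to the data.

The theorems concern structure at the scale $N^{-1/2}$ in $\mathbf m$, such as overlapping clusters, and errors of order one in the total log-likelihood. They make no claim about the macroscopically separated clusters in the experiments of [1]. The constant $\varepsilon$ in Theorem 2(b) comes from compactness and is not explicit. The threshold for the number of hidden units is located only between $N/2$ and $N$.

## Appendix A: Balanced flip rates

In Appendices A–D and F we consider a sequence of machines $q=q_N$, possibly along a subsequence of $N$, in one of two cases.

* **Case I.** The rank is $o(N)$ and $D_{\rm KL}(p_N\Vert q_N)$ is bounded.
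* **Case II.** The rank is at most $\alpha N$ with $\alpha<1/2$, and the total variation distance from $q_N$ to $p_N$ tends to $0$.

The symbol $\epsilon_N$ denotes a sequence that tends to $0$ in case I and is bounded in case II. It may change from line to line and does not depend on the parameters $T,R,t$ introduced later. Inequalities involving it are meant for large $N$.

Unless stated otherwise, $s$ is uniform. We write $s^{(i)}$ for $s$ with spin $i$ flipped. The vector $x(s)$ is uniformly sub-Gaussian and asymptotically standard normal. Hence $\mathbb E\varphi(x)\to\int\varphi g$ for continuous $\varphi$ of at most exponential growth.

Write
$$H(s)=2^Nq(s)=\sum_\sigma\pi(\sigma)e^{b(\sigma)\cdot s},\qquad\pi(\sigma)>0 .$$
In both cases $\log H$ is tight. The upper tail is controlled by $\mathbb EH=1$. The lower tail is controlled in case I by $D_{\rm KL}=\mathbb E\,k(f(x)/Z_N,H)$, and in case II by $\mathbb E|H-f(x)|\to0$.

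Let $\mathcal E\subset\mathbb R^N$ be spanned by the columns of $W$, the bias $\eta$ and the $d$ modes. Let $n=\dim\mathcal E\le\operatorname{rank}W+d+1$. For a map $c:\{\pm1\}^N\to[0,1]^N$, put
$$\delta(s)=\sum_i\big(c_i(s^{(i)})-c_i(s)\big),\qquad\tilde x(s)=\sum_i\frac{c_i(s)+c_i(s^{(i)})}2\,s_iu_i .$$
Square roots of vectors are taken coordinatewise.

**Lemma 1.** *There is such a map $c$ with the following properties.*

1. *$\sum_ic_i(s)s_ib_i=0$ for all $s$ and all $b\in\mathcal E$.*
2. *$\mathbb E\sum_i(1-c_i)\le\epsilon_NN$. In case II there is $\beta>0$ such that $\sum_ic_i\ge\beta N$ with probability tending to one.*
3. *$\mathbb E\delta^2\le\epsilon_NN$ and $\mathbb E|\tilde x-x|^2\le\epsilon_N$.*
4. *For each $S\subset[N]$ there is a vector $c^{[S]}(s)$, depending only on the spins outside $S$, with the following property. Start a Markov spin-flip process from uniform $s$, with all flip rates at most $\gamma=O(N^{-1/2})$, and run it for a fixed time at most $2$. If $S$ is the set of spins flipped at least once, then*
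$$\mathbb E\big|\sqrt{c(s)}-\sqrt{c^{[S]}(s)}\big|^2\le\epsilon_N\gamma N .$$

*Proof.* For $A\subset[N]$, let $\mathcal P_A(s)$ be the polytope of vectors $c\in[0,1]^N$ that vanish outside $A$ and satisfy property 1 at $s$. Put $\psi(c)=2\sqrt c-c=1-(1-\sqrt c)^2$ and
$$\Psi_A(s)=\max_{c\in\mathcal P_A(s)}\sum_i\psi(c_i).$$
The maximizer $c^A(s)$ is unique and depends only on the spins in $A$.

For $0<c\le1$ and $c'\ge0$,
$$\psi(c)+\psi'(c)(c'-c)-\psi(c')=\frac{(\sqrt c-\sqrt{c'})^2}{\sqrt c}\ge(\sqrt c-\sqrt{c'})^2 .$$
Since $\psi'(0+)=\infty$, every feasible vector vanishes wherever $c^A$ does. First-order optimality therefore gives
$$\Psi_A-\Psi_B\ge\big|\sqrt{c^A}-\sqrt{c^B}\big|^2\qquad(B\subset A).\tag{A1}$$
By Cauchy–Schwarz we also have
$$\sum_{i=1}^N(1-c_i^A)\le2\sqrt{N(N-\Psi_A)},\qquad\sum_ic^A_i\ge\frac{\Psi_A^2}{4N}.\tag{A2}$$

*Size of $\Psi_A$.* Since $\psi(c)\ge c$, linear programming duality gives
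$$\Psi_A\ge\max_{\mathcal P_A}\sum_ic_i=\min_{b\in\mathcal E}\sum_{i\in A}(1-s_ib_i)_+ .\tag{A3}$$
Set $\operatorname{sgn}0=-1$. By the Dudley and Sauer–Shelah bounds [13], a space of dimension $n$ has at most $\sum_{j\le n}\binom{|A|}j$ sign patterns on $A$.

In case I, use
$$(1-s_ib_i)_+\ge1-\frac{s_i}2\int_{-1}^1\operatorname{sgn}(b_i-z)\,dz .$$
Thus $|A|-\Psi_A$ is at most the largest inner product of $(s_i)_{i\in A}$ with a sign pattern of $\mathcal E+\mathbb R\mathbf 1$. The maximal inequality for sub-Gaussian variables [13] gives, for every $A$,
$$\mathbb E\Psi_A\ge|A|-\kappa N,\qquad\kappa^2=\frac{2(n+1)}N\log\frac{eN}{n+1}\to0 .\tag{A4}$$

*Choice of $A$.* We freeze some spins to make the rates stable, in the spirit of the pinning arguments of [12]. In case I put $\lambda=1+\sqrt\kappa$. In case II fix $\lambda>1$ with $\alpha/(1-1/\lambda)<1/2$. Choose $A$ minimizing $\mathbb E\Psi_A-\lambda|A|$, and set $c=c^A$. Comparing $A$ with $A\setminus S$ and with $[N]$ gives
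$$\mathbb E(\Psi_A-\Psi_{A\setminus S})\le\lambda|S|\quad\text{for all }S,\qquad\lambda(N-|A|)\le N-\mathbb E\Psi_A .\tag{A5}$$

*Property 2.* In case I, (A4) and (A5) give $N-|A|\le\sqrt\kappa N$, and so $\mathbb E\Psi_A=N-o(N)$. Now apply (A2).

In case II the first assertion is trivial. We have $|A|\ge(1-1/\lambda)N$, so $n\le\alpha'|A|$ for a fixed $\alpha'<1/2$. By (A3), $\Psi_A$ is at least the Hamming distance from $(s_i)_{i\in A}$ to the sign patterns of $\mathcal E$. There are at most $2^{h_2(\alpha')|A|}$ patterns, where $h_2$ is the binary entropy. Choose $\beta_0\in(0,1/2)$ with $h_2(\alpha')+h_2(\beta_0)<1$. Counting the points in Hamming balls gives $\mathbb P(\Psi_A<\beta_0|A|)\to0$. Again apply (A2).

*Property 3.* Let $\partial_j$ denote half the difference between the values at $s_j=1$ and $s_j=-1$. If each $\varphi_i$ is independent of $s_i$, then $\mathbb E[s_is_j\varphi_i\varphi_j]=\mathbb E[\partial_j\varphi_i\,\partial_i\varphi_j]$ for $i\ne j$. Hence
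$$\mathbb E\Big(\sum_is_i\varphi_i\Big)^2\le\sum_i\mathbb E\varphi_i^2+\sum_{i\ne j}\mathbb E(\partial_j\varphi_i)^2 .\tag{A6}$$
Since $c^{A\setminus j}$ is independent of $s_j$, we have $\mathbb E(\partial_jc_i)^2\le\mathbb E(c_i-c_i^{A\setminus j})^2$. Then (A1), (A5) and property 2 give
$$\sum_{i\ne j}\mathbb E(\partial_jc_i)^2\le4\sum_j\mathbb E(\Psi_A-\Psi_{A\setminus j}-c_j)\le4\Big(\lambda N-\mathbb E\sum_jc_j\Big)\le\epsilon_NN .$$
Let $c_i^\pm$ be $c_i$ with $s_i$ set to $\pm1$. Fixing one spin at most doubles the mean of a nonnegative function. So (A6) gives
$$\mathbb E\Big(\sum_iv_is_i(c_i^\pm-1)\Big)^2\le\epsilon_NN\qquad\text{for constants }|v_i|\le1 .$$
Property 3 follows, because $\delta=-\sum_is_i(c_i^+-c_i^-)$ and $\tilde x-x=\frac12\sum_is_iu_i(c_i^++c_i^--2)$.

*Property 4.* Let $c^{[S]}$ equal $1$ on $S$ and $c^{A\setminus S}$ elsewhere. Generate the process by accepting or rejecting the rings of independent Poisson clocks of rate $\gamma$. The set $S^*\supset S$ of sites whose clock rings is independent of $s$, and contains each site with probability at most $2\gamma$. Given the trajectory, the rejected rings form Poisson processes of rates at most $\gamma$. So each site lies in $S^*\setminus S$ with conditional probability at most $2\gamma$.

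Applying (A1) twice,
$$\Psi_A-\Psi_{A\setminus S^*}\ge\sum_{i\notin S}\Big(\sqrt{c_i}-\sqrt{c_i^{A\setminus S}}\Big)^2+\sum_{i\in S}c_i+\sum_{i\in S^*\setminus S}c_i^{A\setminus S}.$$
Since $(1-\sqrt c)^2\le1-c$, this yields
$$\big|\sqrt c-\sqrt{c^{[S]}}\big|^2\le\big(\Psi_A-\Psi_{A\setminus S^*}-|S^*|\big)+2\sum_{S^*}(1-c_i)+\sum_{S^*\setminus S}\big(1-c_i^{A\setminus S}\big).$$
The three terms have means at most $2(\lambda-1)\gamma N$, $4\gamma\,\mathbb E\sum_i(1-c_i)$ and $2\gamma\,\mathbb E\sum_i(1-c_i^{A\setminus S})$. Each is at most $\epsilon_N\gamma N$. For the last, use (A2) together with $\mathbb E\Psi_{A\setminus S}\ge\mathbb E\Psi_{A\setminus S^*}\ge\mathbb E\Psi_A-2\lambda\gamma N$. ∎

## Appendix B: Weak fields

**Lemma 2.** *Let $s$ be uniform and $\sigma\sim q(\cdot|s)$. Then*
$$B(s,\sigma):=N^{-1/2}\sum_ic_i(s)\min(b_i^2,|b_i|)\to0\quad\text{in probability}.$$

*Proof.* Let $\langle\cdot\rangle_s$ denote the average over $q(\cdot|s)$. Then
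$$H(s^{(i)})/H(s)=\langle e^{-2s_ib_i}\rangle_s\ge\langle e^{-s_ib_i}\rangle_s^2 .$$
Use $e^{-z}-1+z\ge\frac13\min(z^2,|z|)$. The linear terms cancel by Lemma 1(1), leaving
$$\sum_ic_i(s)\Big(\sqrt{H(s^{(i)})}-\sqrt{H(s)}\Big)\ge\tfrac13\sqrt{NH(s)}\,\langle B\rangle_s .$$
For any function $\varphi$ of $s$,
$$\mathbb E\sum_ic_i(s)\big(\varphi(s^{(i)})-\varphi(s)\big)=\mathbb E[\delta\varphi].\tag{B1}$$
Since $1/H$ is tight, it suffices to show that $\mathbb E[\delta\sqrt H]=o(\sqrt N)$.

In case I this follows from Cauchy–Schwarz and Lemma 1(3).

In case II, let $\varphi$ be smooth, compactly supported and within $\varepsilon$ of $\sqrt f$ in $L^2(g)$. Then $\limsup\Vert\sqrt H-\varphi(x)\Vert_2\le\varepsilon$, and $\Vert\delta\Vert_2=O(\sqrt N)$. Also $\mathbb E[\delta\varphi(x)]=O(1)$ by (B1) and Taylor's formula, because $\sum_ic_is_iu_i=0$ and $\sum_i|u_i|^2=d$. Let $\varepsilon\to0$. ∎

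## Appendix C: Transport of the magnetization

Fix $T>0$ and $t\in\mathbb R^d$ with $|t|\le T$, and put $\gamma=KT/\sqrt N$. Let $t(\tau)=t$ on $[0,1)$ and $t(\tau)=-t$ on $[1,2]$. Start a process $s(\tau)$ from the uniform law, and flip spin $i$ at rate
$$\omega_i(s,\tau)=\tfrac12c_i(s)\big(\gamma-s_i\,u_i\cdot t(\tau)\big)\in[0,\gamma c_i(s)].$$
We write $o_P(1)$ for a quantity tending to $0$ in probability. A convergence or tightness statement "on $G$" refers to the quantity multiplied by the indicator of $G$.

*Time reversal.* We use the usual comparison of forward and backward path weights [14]. The backward process starts from the uniform law at time $\tau$, runs down to time $0$, and has rates $\omega_i(s^{(i)},\cdot)$. A given path has the same product of jump rates under both processes. Its forward density is therefore its backward density times $\exp\int_0^\tau J$, where
$$J=\sum_i\big(\omega_i(s^{(i)},\tau)-\omega_i(s,\tau)\big)=\tfrac\gamma2\,\delta(s)+t(\tau)\cdot\tilde x(s).$$
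In particular,
$$\mathbb E\big[e^{-\int_0^\tau J}\varphi(s(\tau))\big]=\mathbb E\varphi(s).\tag{C1}$$

Put $\zeta=\gamma|\delta|/2+T|\tilde x-x|$. Then $|J-t(\tau)\cdot x|\le\zeta$ and $\mathbb E\zeta\le T\epsilon_N$. Given $R>0$, let $G_\tau$ be the event that $|x|\le R+3T$ throughout $[0,\tau]$ and that $\int_0^\tau\zeta\le1$. Put $C_0=e^{2T(R+3T)+1}$. On $G_\tau$, the forward path law is at most $C_0$ times the backward one. In particular,
$$\text{the law of }s(\tau)\text{ restricted to }G_\tau\text{ is at most }C_0\text{ times the uniform law}.\tag{C2}$$

By Lemma 1(1), the drift of $x$ is $M(s)t(\tau)$, where $M(s)=\sum_ic_i(s)u_iu_i^T\preceq I$. The martingale part of $x$ has total variance at most $8\gamma d$, which tends to $0$. Hence $\sup_\tau|x(s(\tau))|\le|x(s(0))|+2T+o_P(1)$. If only the condition on $\zeta$ fails, then $\int_0^2\zeta\,\mathbf 1_{G_\tau}d\tau\ge1$. Markov's inequality and (C2) now give
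$$\mathbb P(G_2^c)\le d/R^2+2C_0T\epsilon_N+o(1).$$

*Stability of the rates.* Let $a\in\{0,1\}$ and $\tau\ge a$, and let $S$ be the set of spins flipped during $[a,\tau]$. The vector $c^{[S]}$ is the same at both ends of this segment. On $G_\tau$, the law of the segment is at most $C_0$ times that of the forward process started from uniform at time $a$. It is also at most $C_0$ times that of the backward process started from uniform at time $\tau$. Lemma 1(4), applied at both ends, gives
$$\gamma\,\mathbb E\Big[\mathbf 1_{G_\tau}\big|\sqrt{c(s(\tau))}-\sqrt{c(s(a))}\big|^2\Big]\le C_0T^2\epsilon_N .\tag{C3}$$

Call a flip of spin $i$ at time $\tau>a$ *irregular for $a$* if $c_i(s(\tau-))>4c_i(s(a))$. Such flips occur at rate at most $4\gamma\big(\sqrt{c_i(s(\tau))}-\sqrt{c_i(s(a))}\big)^2$. Let $G$ be the event that $G_2$ holds and that no flip is irregular for $a=0$ or $a=1$. By (C3),
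$$\mathbb P(G^c)\le d/R^2+C_0(T+T^2)\epsilon_N+o(1).$$
We use this in two ways.

* In both cases, taking $T\le1$ and $R=1/T$ gives $\limsup\mathbb P(G^c)\le C_1T$, with $C_1$ independent of $T$.
* In case I, for any $T$, $\limsup\mathbb P(G^c)\le d/R^2$. So a convergence or tightness statement that holds on $G$ for every $R$ holds without restriction.

**Lemma 3.** *Fix $a\in\{0,1\}$ and $\tau\in[a,2]$. Given the trajectory, draw $\sigma\sim q(\cdot|s(a))$. On $G$,*
$$b(\sigma)\cdot\big(s(\tau)-s(a)\big)=y(s(a),\sigma)\cdot\int_a^\tau t(\tau')\,d\tau'+o_P(1),\tag{C4}$$
$$x(s(\tau))-x(s(0))=M(s(0))\int_0^\tau t(\tau')\,d\tau'+o_P(1).\tag{C5}$$

*Proof.* Write $s^\circ=s(a)$, $c^\circ=c(s^\circ)$ and $B=B(s^\circ,\sigma)$. By Lemma 2 and (C2), $B=o_P(1)$ on $G$. On $G$ only regular flips contribute to (C4), and these have rates at most $4\gamma c_i^\circ$. Split $b=b'+b''$, where $b'$ keeps the entries of modulus at most $1$.

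Given $(s^\circ,\sigma)$, the contribution of $b''$ through regular flips has mean absolute value $O(B)$. The contribution of $b'$ is a martingale of conditional variance $O(B)$, plus the drift
$$\int_a^\tau\sum_i\hat c_i\,\big(u_i\cdot t(\tau')-\gamma s_i(\tau')\big)\,b_i'\,d\tau',\qquad\hat c_i=c_i\mathbf 1_{\{c_i\le4c_i^\circ\}},$$
where $c_i=c_i(s(\tau'))$. We make three replacements in the drift.

First, replace $\hat c$ by $c^\circ$. Since $|\hat c_i-c_i^\circ|\le3\sqrt{c_i^\circ}\,|\sqrt{c_i}-\sqrt{c_i^\circ}|$, the error is at most
$$6(KTB)^{1/2}\int_a^\tau\big(\gamma|\sqrt c-\sqrt{c^\circ}|^2\big)^{1/2}d\tau'.$$
This is $o_P(1)$ on $G$ by (C3).

Second, replace $s_i(\tau')$ by $s_i^\circ$. Only flipped sites $i\in S$ are affected, so the error is at most $4(\gamma|S|)^{1/2}(KTB)^{1/2}$. This is $o_P(1)$ on $G$, since $\gamma\,\mathbb E|S|\le2K^2T^2$.

Third, replace $b'$ by $b$, with error $O(B)$.

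Since $\sum_ic_i^\circ s_i^\circ b_i=0$, what remains is the right side of (C4). For (C5), repeat the argument with the deterministic vector $b_i=u_i\cdot v$. It lies in $\mathcal E$ and has $B=O(N^{-1/2})$ and $y=Mv$. ∎

In case I, Lemma 1(2) gives $M(s)\to I$ in probability, and (C2) gives $\int_0^2\zeta=o_P(1)$. We may integrate (C5) in time, because its terms are bounded on $G$. This gives
$$\int_0^1J=t\cdot x(s(0))+\tfrac12|t|^2+o_P(1),\qquad\int_0^2J=o_P(1)\qquad\text{(case I)}.\tag{C6}$$

## Appendix D: Effective machine

Let $\nu_s$ be the law of $y(s,\sigma)$ under $q(\cdot|s)$. It is the law of a Bernoulli sum.

**Lemma 4.** *For uniform $s$ and $\sigma\sim q(\cdot|s)$, the vectors $y(s,\sigma)$ are tight.*

*Proof.* The average of $e^{b\cdot(s(1)-s(0))}$ over $q(\cdot|s(0))$ equals $H(s(1))/H(s(0))$, which is tight on $G$ by (C2). By Markov's inequality and (C4), $t\cdot y$ is bounded above in probability on $G$. Take $R=1/T$, and let $t$ range over $\pm T$ times the coordinate vectors. Then
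$$\lim_{L\to\infty}\limsup_N\mathbb P(|y|>L)\le2dC_1T .$$
The left side does not depend on $T$, so it is zero. ∎

**Lemma 5.** *For every $\varepsilon>0$,*
$$\lim_{L\to\infty}\limsup_N\ \mathbb P\Big(G,\ \Big|H(s(1))-H(s(0))\int_{|y|\le L}e^{t\cdot y}\,\nu_{s(0)}(dy)\Big|>\varepsilon\Big)=0 .$$

*Proof.* Lemma 3 controls the hidden configurations that are typical at time $0$. We use the return trip during $[1,2]$ to show that the others do not matter at time $1$. All statements are on $G$.

For a set $\mathcal T$ of hidden configurations, put $\mu_a(\mathcal T)=\sum_{\sigma\in\mathcal T}\pi(\sigma)e^{b\cdot s(a)}$. By (C4), there is a sequence $\iota_N\to0$ such that
$$\mathcal T=\big\{\sigma:\ |b\cdot(s(1)-s(0))-t\cdot y(s(0),\sigma)|+|b\cdot(s(2)-s(0))|\le\iota_N\big\}$$
satisfies $q(\mathcal T|s(0))=1-o_P(1)$. Hence
$$H(s(2))\ge\mu_2(\mathcal T)=H(s(0))+o_P(1).\tag{D1}$$

We claim that $H(s(2))=H(s(0))+o_P(1)$.

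In case II, (C2) gives $H(s(a))=f(x(s(a)))+o_P(1)$ for $a=0,1,2$, and (C5) gives $x(s(2))=x(s(0))+o_P(1)$. This proves the claim.

In case I, the weight $e^{-\int_0^2J}$ has mean one and tends to one in probability by (C6). It therefore tends to one in $L^1$. By (C1), the means of $H/(1+H)$ at times $0$ and $2$ differ by $o(1)$. Together with (D1), this forces the two values of $H/(1+H)$ to differ by $o_P(1)$. Tightness of $H$ gives the claim.

It follows that $\mu_2(\mathcal T^c)=o_P(1)$. Put $\mathcal T_L=\mathcal T\cap\{|y(s(0),\sigma)|\le L\}$. Then
$$\mu_1(\mathcal T_L)=H(s(0))\int_{|y|\le L}e^{t\cdot y}\,\nu_{s(0)}(dy)+o_P(1),$$
$$\mu_2(\mathcal T_L^c)\le H(s(0))\,\nu_{s(0)}(|y|>L)+o_P(1).$$
For every $L'$,
$$\mu_1(\mathcal T_L^c)\le e^{L'}\mu_2(\mathcal T_L^c)+H(s(1))\;q\big(b\cdot(s(2)-s(1))<-L'\ \big|\ s(1)\big).$$
The last term is small in probability for large $L'$, by (C4) with $a=1$, Lemma 4 and (C2). With $L'$ fixed, the first term is small for large $L$, by Lemma 4. Since $H(s(1))=\mu_1(\mathcal T_L)+\mu_1(\mathcal T_L^c)$, the lemma follows. ∎

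## Appendix E: Limits of Bernoulli sums

We use Khinchin's theorem [15]: a limit in law of shifted sums of independent, uniformly negligible random vectors is infinitely divisible.

**Lemma 6.** *Let $Y$ be a limit in law of Bernoulli sums, with $\mathbb Ee^{|Y|^2/4}<\infty$, and put $\mathcal L(t)=\mathbb Ee^{t\cdot Y}$. There are $V_n\in\mathcal C$ such that*
$$t\cdot\mathbb EY\le V_n(t)\le\log\mathcal L(t),\qquad V_n(t)\to\log\mathcal L(t)\quad\text{for all }t .$$
*If $Y$ has finite support, then it has the law of a Bernoulli sum.*

*Proof.* Write the approximating sums as $Y^{(n)}=a_n+\sum_jZ_{nj}$. Here $Z_{nj}$ equals $w_{nj}$ with probability $p_{nj}\le1/2$ and is $0$ otherwise. Order the terms so that $p_{nj}\min(1,|w_{nj}|^2)$ is nonincreasing in $j$, and pad with zeros.

By tightness, for all $\xi$ in some fixed ball around $0$,
$$\tfrac12\le|\mathbb Ee^{i\xi\cdot Y^{(n)}}|^2\le\exp\Big(-\sum_jp_{nj}(1-\cos\xi\cdot w_{nj})\Big).$$
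Taking logarithms and averaging over the ball bounds $\sum_jp_{nj}\min(1,|w_{nj}|^2)$ uniformly in $n$. Thus $\mathbb E\min(1,|Z_{nj}|^2)=O(1/j)$, uniformly in $n$.

For fixed $j$ the sequence $Z_{nj}$ is tight, since otherwise $Y^{(n)}$ would not be. Pass to a subsequence along which each $Z_{nj}$ converges in law to some $Z_j$ with at most two values, and take the $Z_j$ independent. Each finite sum of the $Z_j$ is an independent summand of $Y$, so their variances are summable. With $Y_j=Z_j-\mathbb EZ_j$, the series $\sum_jY_j$ converges almost surely and in $L^2$.

If $j_n\to\infty$ slowly enough, $\sum_{j\le j_n}(Z_{nj}-\mathbb EZ_j)$ converges in law to this series. The rest of $Y^{(n)}$ is independent of that sum, is tight, and has uniformly negligible terms. Along a subsequence it converges to an infinitely divisible summand of $Y$.

This summand inherits a sub-Gaussian tail from $Y$. A nonzero Lévy measure would give it a compound Poisson summand, whose tail at large distance $z$ is at least $e^{-O(z\log z)}$. So it is Gaussian, possibly degenerate. In law, therefore,
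$$Y=\mathbb EY+Y_0+\sum_{j\ge1}Y_j ,$$
with independent terms and $Y_0$ centered Gaussian. Write the covariance of $Y_0$ as $\sum_{l\le d}v_lv_l^T$, and take
$$V_n(t)=t\cdot\mathbb EY+\sum_{l\le d}n\log\cosh\frac{v_l\cdot t}{\sqrt n}+\sum_{j=1}^n\log\mathbb Ee^{t\cdot Y_j}.$$
This function lies in $\mathcal C$. The bounds follow from Jensen's inequality and $0\le\log\cosh z\le z^2/2$. Convergence then follows from Fatou's lemma.

If $Y$ has finite support, then $Y_0=0$. Only finitely many $Y_j$ are nonzero, because a sum of $l$ independent non-degenerate vectors takes at least $l+1$ values. ∎

## Appendix F: Lower bounds

By Lemma 4 the random measures $\nu_s$ are tight. Pass to a subsequence along which
$$(x(s),H(s),M(s),\nu_s)\to(X,h,M,\nu)\quad\text{in law}.$$
Here $X$ is standard normal and $0<h<\infty$. Almost surely, $\nu$ is a weak limit of laws of Bernoulli sums. Put $\mathcal L(t)=\int e^{t\cdot y}\nu(dy)$.

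Fix $t$, and consider any joint limit point of these variables together with $\mathbf 1_G$ and the values of $x$ and $H$ at time $1$. By (C5) and Lemma 5, on the limit of the event $G$,
$$\text{the limit of }\big(x(s(1)),H(s(1))\big)\text{ is }\big(X+Mt,\ h\mathcal L(t)\big).\tag{F1}$$
To pass to the limit in Lemma 5, use values of $L$ for which $\nu(|y|=L)=0$ almost surely, and then let $L\to\infty$.

**Lower bound in Theorem 1.** The sequence $\Delta_N(r_N)$ is bounded, as the uniform distribution shows. Take nearly optimal machines along a subsequence attaining $\liminf\Delta_N(r_N)$. They fall under case I. So $M=I$, and (F1) holds for every $t$ without restriction to $G$.

Put $\varphi_t(s)=k\big(f(x)/Z_N,H(s)\big)\,g(x-t)\ge0$. Then $D_{\rm KL}(p_N\Vert q_N)=\int\mathbb E\varphi_t\,dt$. Apply (C1) with $\tau=1$, and then (C6), (F1) and Fatou's lemma:
$$\liminf_N\mathbb E\varphi_t\ge\mathbb E\Big[e^{-t\cdot X-|t|^2/2}\,g(X)\;k\big(f(X+t),h\mathcal L(t)\big)\Big].$$
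The first two factors multiply to $g(X+t)$. Integrating over $t$ and using Fatou's lemma again,
$$\liminf_ND_{\rm KL}(p_N\Vert q_N)\ge\mathbb E\int k(f,\Lambda)\,g,\qquad\Lambda(\xi)=h\mathcal L(\xi-X).$$

It remains to show that the inner integral is at least $D(F)$. We may assume that it is finite. Since $k(a,v)\ge v/2-a$,
$$\int\Lambda g=h\int e^{|y|^2/2-X\cdot y}\,\nu(dy)<\infty ,$$
so Lemma 6 applies to $\nu$. After a translation and the addition of a constant, it gives functions $\tilde V_n\in\mathcal C$ that converge to $\log\Lambda$ and lie between an affine function and $\log\Lambda$. Dominated convergence gives $\int k(f,e^{\tilde V_n})g\to\int k(f,\Lambda)g$. Hence $\int k(f,\Lambda)g\ge D(F)$. ∎

**Proof of Theorem 2(b).** If the statement fails, there is a sequence of machines in case II. We show that this forces $D(F)=0$.

By Lemma 1(2), with probability tending to one, at least $\beta N/2$ of the $c_i$ are at least $\beta/2$. Since the modes are spread, $M$ is almost surely invertible.

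Fix $T\le1$ with $C_1T\le1/2$, and take $R=1/T$. In case II, $H=f(x)+o_P(1)$ on $G$ at times $0$ and $1$. So (F1) shows that for each $|t|\le T$, with probability at least $1/2$,
$$\mathcal L(t)=f(X+Mt)/f(X).\tag{F2}$$
By Fubini's theorem, with positive probability (F2) holds on a set of $t$ of positive Lebesgue measure. Fix such a realization, with $M$ invertible and $\nu$ a limit of laws of Bernoulli sums.

The set where $\mathcal L$ is finite is convex, and $\mathcal L$ is analytic in its interior. Since $f$ is analytic, (F2) holds throughout this nonempty interior. By Landau's theorem, the Laplace transform of a positive measure on the line is singular at each finite endpoint of its interval of convergence [16]. Apply this along lines through an interior point. The right side of (F2) has no singularity, so (F2) holds for all $t$.

Since $F$ is Lipschitz, (F2) shows that $\nu$ has bounded support. So Lemma 6 applies. We have
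$$F(\xi)=F(X)+\log\mathcal L\big(M^{-1}(\xi-X)\big),$$
and $\mathcal C$ is invariant under affine changes of variable. Dominated convergence, as above, gives $D(F)=0$. ∎

**Proof of Corollary 4.** Here $F$ is Lipschitz and analytic. If $\rho$ is the law of a Bernoulli sum, then $F\in\mathcal C$, which gives the exact representation.

Conversely, suppose that $D(F)=0$. By the upper bound in Theorem 1, proved in Appendix G, there is a sequence in case II. The preceding proof gives (F2) for all $t$. Thus $\nu$ is the image under $M$ of the tilted measure proportional to $e^{X\cdot y}\rho(dy)$. It has finite support, so it is the law of a Bernoulli sum by Lemma 6. Linear maps and exponential tilts preserve this class, so $\rho$ belongs to it.

For general hidden variables, replace the sums over $\sigma$ by integrals. The derivation of (F2) uses only that $H$ is a positive mixture of the functions $e^{b\cdot s}$ with $b\in\mathcal E$. So a sequence in case II would again give a measure $\nu$ whose support is exactly three non-collinear points. By (4), $\nu$ is a limit of laws of shifted sums of independent vectors, each supported on a line. Center each vector at a median.

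If the vectors are uniformly negligible along a subsequence, then $\nu$ is infinitely divisible. This is impossible for a non-degenerate law with bounded support. Otherwise, along a subsequence, one of them converges to a non-degenerate convolution factor of $\nu$ supported on a line. The complementary factor cannot lie on a parallel line, since $\nu$ does not. The support of $\nu$ then contains the four vertices of a parallelogram, which is again impossible. ∎

## Appendix G: Constructions

**Upper bound in Theorem 1.** For fixed $V\in\mathcal C$, the distribution proportional to $e^{V(x(s))}$ is an RBM with $W_{ij}=u_i\cdot w_j$, so its rank is at most $d$. Since $V$ is Lipschitz, $D_{\rm KL}(p_N\Vert q)$ tends to the divergence between $fg$ and the normalized density $e^Vg$. Taking the infimum over $V$ gives $\limsup\Delta_N(d)\le D(F)$. ∎

**Proof of Theorem 2(a).** Choose $n\le N$ with $N-n=o(N)$ and $r:=\lceil n/2+N^{2/3}\rceil\le r_N$. Take $a_1,\dots,a_n\in\mathbb R^r$ in general position. Call $z\in\{\pm1\}^n$ *separable* if some $v$ satisfies $z_i\,a_i\cdot v>0$ for all $i$. By Cover's theorem [11] there are exactly $2\sum_{j<r}\binom{n-1}j$ separable patterns. By Hoeffding's inequality, the other patterns form a fraction at most $e^{-2N^{1/3}}$.

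For a separable $z$, put $w_i=a_i\cdot v$. The form $\sum_{i\le n}w_i(s_i-z_i)$ vanishes when the first $n$ spins equal $z$, and is negative otherwise. As $L\to\infty$,
$$\log\Big(1+e^{\vartheta+L\sum_{i\le n}w_i(s_i-z_i)}\Big)\to\log(1+e^\vartheta)\,\mathbf 1_{\{(s_1,\dots,s_n)=z\}} .$$
Up to an affine term, the left side is the contribution of one hidden unit. This is the device of one unit per pattern used in [3], but here all the weight vectors lie in a single space of dimension $r$.

Let $x'=\sum_{i\le n}s_iu_i$, and choose $C$ with $F(x')>-C\sqrt N$ for all $s$. With one unit per separable pattern we approximate, uniformly and at rank at most $r$, the log-weight $V$ that equals $F(x')$ on separable patterns and $-C\sqrt N$ on the others.

We have $\mathbb Ee^V\le\mathbb Ef(x')\to1$. Also $\mathbb E|x-x'|^2\to0$, and $F(x)-V=O(\sqrt N)$ on the non-separable patterns. So $\mathbb E(F(x)-V)^2\to0$. Since $\mathbb Ef(x)^2$ is bounded, the divergence satisfies
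$$\mathbb E_{p_N}[F(x)-V]-\log Z_N+\log\mathbb Ee^V\le o(1).\qquad∎$$

**Proof of Theorem 3.** Write $\ell=\log\cosh$. Let $\mathcal S$ be the class of sums of an element of $\mathcal C$ and an arbitrary quadratic form $x^TQx$. As in the constructions of [4,5], the quadratic form costs $N$ hidden units:
$$x^TQx=\sum_is_i\,u_i^TQx=\lim_{L\to\infty}\sum_i\big[\ell(Ls_i+u_i^TQx)-L+\log2\big].$$
The law of $x$ under $p_N$ is tight. It therefore suffices to find, for any $R,\varepsilon'>0$, an element of $\mathcal S$ that is at most $F+\varepsilon'$ everywhere and at least $F-\varepsilon'$ on $[-R,R]^d$.

*Approximation on a cube.* The uniform closure of $\mathcal S$ on $[-3R,3R]^d$ is closed under addition. We show by induction that it contains all polynomials, adapting the Taylor expansion argument of [17]. Degrees up to $2$ are contained by definition. Suppose that it contains all polynomials of degree less than $j$, where $j\ge3$.

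Subtract from $\ell(\xi\,w\cdot x-\theta)$ its Taylor polynomial of degree $j-1$ at $x=0$, and multiply by the integer $\lfloor a\xi^{-j}\rfloor$, where $a>0$. The result lies in the closure. As $\xi\downarrow0$, it tends to $a\,\ell^{(j)}(-\theta)(w\cdot x)^j/j!$. The derivative $\ell^{(j)}$ takes both signs, and the powers $(w\cdot x)^j$ span the homogeneous polynomials of degree $j$. This completes the induction.

Hence some $V\in\mathcal S$ is within $\varepsilon'/2$ of $F$ on $[-3R,3R]^d$. It grows at most quadratically.

*Control outside the cube.* Divide $[-2R,2R]$ into intervals of equal length $\xi$, with midpoints $z_j$, and put $w=\xi^{-1/2}$. For real $v$, define
$$\Theta(v)=\sum_j\ell\big(w(v-z_j)\big)-\frac w\xi v^2-C_\xi ,\qquad\Theta_0(v)=\frac1\xi\int_{-2R}^{2R}\ell\big(w(v-z)\big)\,dz-\frac w\xi v^2-C_\xi ,$$
where $C_\xi$ is chosen so that $\Theta_0(0)=0$. The midpoint rule gives $|\Theta-\Theta_0|\le w\xi$, which tends to $0$ with $\xi$. The function $\Theta_0$ is even, and
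$$\Theta_0''(v)=\frac w\xi\big[\tanh w(v+2R)-\tanh w(v-2R)-2\big]\le0 .$$
So $\Theta_0\le0$ everywhere, and $\Theta_0\to0$ uniformly on $[-R,R]$ as $\xi\to0$. For $|v|\ge2R$ we have $\Theta_0''\le-w/\xi$, which gives $\Theta_0(v)\le-\frac w{2\xi}(|v|-2R)^2$. For small $\xi$ this outweighs the growth of $V-F$ outside $[-3R,3R]^d$. The function $V(x)+\sum_{l\le d}\Theta(x_l)$ then belongs to $\mathcal S$ and satisfies both required bounds. ∎
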